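\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\ess}{\mathrm{ess}}

\title{\textsf{Which orthogonal symmetries force Ces\`aro means of nonexpansive iterates to converge strongly?}}
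\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hilbert space, the Ces\`aro means of the iterates of a nonexpansive mapping with a fixed point converge weakly (Baillon, 1975). They converge strongly if the mapping is odd (Baillon, 1976), whereas firm nonexpansiveness is not enough (Bauschke and Tung, 2026).

We characterize all groups $G$ of orthogonal operators that can replace $\{\Id,-\Id\}$ in the theorem on odd mappings. The means converge strongly for every nonexpansive mapping that commutes with $G$ and has a fixed point if and only if $G$ has no \emph{ladder}. This is a sequence of unit vectors whose $G$-orbits are, asymptotically, acute, mutually orthogonal, and shrinking. If there is a ladder, then strong convergence fails for the proximal mapping of some $G$-invariant convex function. For a mixing representation of a second countable locally compact group, the criterion becomes spectral: the essential norm of some random walk operator must be strictly smaller than its norm in the regular representation. Consequently, a compact metrizable group forces strong convergence exactly when its space of fixed vectors is finite-dimensional. Moreover, a second countable locally compact group is amenable exactly when a spectral gap always suffices.
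\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space of infinite dimension.}}
\end{equation}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for its inner product and norm. Given $T\colon X\to X$ and $x\in X$, the iterates and their Ces\`aro means are
\begin{equation}
x_n:=T^nx\quad\text{and}\quad y_n:=\frac1n\sum_{k=0}^{n-1}x_k .
\end{equation}
Nonlinear ergodic theory begins with the following result.

\begin{fact}[Baillon]\label{f:weak}
{\rm (See \cite{Baillon75}.)}
If $T$ is nonexpansive and $\Fix T\neq\varnothing$, then $(y_n)$ converges weakly to a fixed point of $T$.
\end{fact}

The convergence is strong when $T$ is linear, but not in general (see, e.g., \cite{KrengelLin}). Strengthening nonexpansiveness to firm nonexpansiveness repairs neither the iterates \cite{GL} nor the means:

\begin{example}[Bauschke--Tung]\label{ex:BT}
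{\rm (See \cite{BT1}.)}
There are a firmly nonexpansive $T$ with $\Fix T=\{0\}$ and a point $x$ such that $\inf_n\|y_n\|>0$.
\end{example}

The means can also fail to converge strongly for proximal mappings and for alternating projections \cite{BT2}. What does restore strong convergence is a symmetry:

\begin{fact}[Baillon]\label{f:odd}
{\rm (See \cite{Baillon76}.)}
If $T$ is nonexpansive and odd, then $(y_n)$ converges strongly.
\end{fact}

There are companion theorems for gradient flows of even convex functions \cite{Bruck75} and for iterates of odd averaged mappings \cite{BBR}. The extensions of Fact~\ref{f:odd} in \cite{BB,Bruck78,Wittmann} replace oddness by inequalities, or by asymptotic properties of the orbit, that odd mappings enjoy. Many problems, however, are invariant under translations, rotations or permutations, and not under $x\mapsto-x$. So let
\begin{equation}
\boxed{\text{$G$ be a group of surjective linear isometries of $X$.}}
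\end{equation}
We call $T$ \emph{equivariant} if $Tg=gT$ for all $g\in G$. We call $G$ \emph{forcing} if $(y_n)$ converges strongly for every equivariant nonexpansive $T\colon X\to X$ with $\Fix T\neq\varnothing$ and every $x\in X$. In this language, $\{\Id,-\Id\}$ is forcing and $\{\Id\}$ is not.

Bauschke and Tung note that their mapping cannot be odd, and that its orbit generates an acute cone. These two observations are our point of departure. \emph{We determine exactly which groups are forcing.} We are not aware of an earlier characterization. The results are these:

\begin{itemize}
\item[\bf R1] An arbitrary group $G$ as above is forcing if and only if it has no \emph{ladder} (Definition~\ref{d:ladder}), a condition on the linear operators in $G$ alone. The same condition decides whether the iterates of all equivariant averaged mappings with a fixed point converge strongly (see Theorem~\ref{t:main1}).
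\item[\bf R2] If $G$ is not forcing, then gradient descent for some smooth $G$-invariant convex function with a minimizer is already a counterexample. Neither its iterates nor their means have a strong cluster point (see Proposition~\ref{p:construct}).
\item[\bf R3] Let $G$ be the image of a strongly continuous representation $U$ of a second countable locally compact group, and let $L$ be the regular representation. Then $G$ is forcing if
\[
\|U_\mu\|_{\ess}<\|L_\mu\|\quad\text{for some probability measure $\mu$.}
\]
For mixing representations, this condition is also necessary (see Theorem~\ref{t:main2}).
\item[\bf R4] In the setting of \textbf{R3}, a compact group is forcing if and only if its fixed vectors form a finite-dimensional space. The isometry groups of Euclidean and hyperbolic space, acting on $L^2$, are not forcing. A spectral gap suffices in every representation if and only if the group is amenable (see Section~\ref{s:ex}).
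\end{itemize}

Here is the plan. Section~\ref{s:motiv} motivates and defines ladders, and Section~\ref{s:aux} collects some tools. Section~\ref{s:orbit} extracts a ladder from any counterexample, while Section~\ref{s:curve} builds a counterexample from any ladder. Section~\ref{s:walk} relates ladders to random walks. The main theorems are in Section~\ref{s:main}, and they are applied to concrete groups in Section~\ref{s:ex}.

For unexplained terminology we refer to \cite{BC}. We put $X^G:=\bigcap_{g\in G}\Fix g$.

\section{Motivation for ladders and a Gaussian example}\label{s:motiv}

The discussion preceding Definition~\ref{d:ladder} is heuristic and is not used in the proofs. Suppose that an equivariant nonexpansive $T$ has an orbit like the one behind Example~\ref{ex:BT}: $x_n\weakly0$ and $x_{n+1}-x_n\to0$, while the norms have a positive limit. Pretend that all norms equal $1$. Since $(gx_n)$ is another orbit of $T$, nonexpansiveness gives
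\[
\scal{gx_{i+k}}{x_{j+k}}\geq\scal{gx_i}{x_j}\qquad(g\in G,\ k\geq0).
\]
This has three consequences.

First, with $i=j$, the numbers $\scal{gx_n}{x_n}$ increase: later points are more symmetric than earlier ones. Second, letting $k\to\infty$ and then $j\to\infty$, their limit is nonnegative: the sets $Gx_n$ become acute. Third, if $j$ is huge, then $x_{j+k}\approx x_j$ for a long range of $k$. A substantial positive correlation of $x_j$ with $gx_i$ would persist along a long stretch of the weakly null sequence $(gx_{i+k})_k$, which is impossible. We therefore expect $Gx_i$ and $Gx_j$ to be almost orthogonal.

\begin{definition}\label{d:ladder}
A sequence $(w_m)_{m\geq1}$ of unit vectors is a \emph{ladder} for $G$ if there are positive \emph{tolerances} $\varepsilon_l\to0$ such that, for all $g\in G$ and all $l<m$,
\begin{align}
|\scal{gw_l}{w_m}|&\leq\varepsilon_l,\tag{L1}\label{L1}\\
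\scal{gw_l}{w_l}&\geq-\varepsilon_l,\tag{L2}\label{L2}\\
\scal{gw_m}{w_m}&\geq\scal{gw_l}{w_l}-\varepsilon_l.\tag{L3}\label{L3}
\end{align}
\end{definition}

It is essential that the tolerances do not depend on $g$. Every orthonormal sequence in $X^G$ is a ladder. If $-\Id\in G$, then \eqref{L2} rules out ladders.

\begin{example}[spreading Gaussians]
Let $G$ be the group of translations $\tau_a$ on $L^2(\RR)$. The travelling Gaussians of \cite{BT1} are translates of one another and thus violate \eqref{L1}. In contrast, the spreading Gaussians $w_m(r):=(\pi\sigma_m^2)^{-1/4}\exp(-r^2/(2\sigma_m^2))$, with $\sigma_m:=m!$, form a ladder, because
\[
\scal{\tau_aw_l}{w_m}=\sqrt{\frac{2\sigma_l\sigma_m}{\sigma_l^2+\sigma_m^2}}\,
\exp\Big(-\frac{a^2}{2(\sigma_l^2+\sigma_m^2)}\Big).
\]
\end{example}

\section{Auxiliary results}\label{s:aux}

\begin{fact}\label{f:tools}
Let $T\colon X\to X$ be nonexpansive with $\Fix T\neq\varnothing$.
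\begin{enumerate}[label=(\roman*),font=\normalfont]
\item\label{f:demi} {\rm (See \cite[Chapter~4]{BC}.)} $\Fix T$ is closed and convex. If $a_n\weakly a$ and $a_n-Ta_n\to0$, then $a\in\Fix T$.
\item\label{f:av} {\rm (See \cite[Chapter~5]{BC}.)} If $T$ is averaged, e.g., firmly nonexpansive, then $x_{n+1}-x_n\to0$ and $(x_n)$ converges weakly to a fixed point.
\item\label{f:Mor} {\rm (See \cite{Moreau}.)} If $T=\nabla h$ with $h$ convex, then $h^*-\frac12\|\cdot\|^2$ is convex and $T$ is its proximal mapping.
\item\label{f:taub} {\rm (See \cite[Theorem~3.1]{BT2}, with one function equal to $0$.)} If $T$ is a proximal mapping, then $x_n-y_n\to0$.
\end{enumerate}
\end{fact}

The next two estimates are classical.

\begin{lemma}\label{l:afp}
Let $T$ be nonexpansive and $a:=\frac1N\sum_{i=0}^{N-1}x_{n+i}$. Then $N\|a-Ta\|^2\leq\|x_n-Ta\|^2$.
\end{lemma}
\begin{proof}
With sums over $0\leq i<N$, we have
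\[
\sum\|x_{n+i+1}-Ta\|^2\leq\sum\|x_{n+i}-a\|^2=\sum\|x_{n+i}-Ta\|^2-N\|a-Ta\|^2 .
\]
Now cancel the common terms.
\end{proof}

\begin{lemma}\label{l:proj}
Let $C$ be closed and convex, $y\in C$, and $z\in X$. If $\scal{z-y}{c-y}\leq\varepsilon$ for all $c\in C$, then $\|P_Cz-y\|^2\leq\varepsilon$.
\end{lemma}
\begin{proof}
Add $\scal{z-y}{P_Cz-y}\leq\varepsilon$ and $\scal{P_Cz-z}{P_Cz-y}\leq0$.
\end{proof}

\begin{lemma}\label{l:ladder}
The following hold.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item\label{l:null} Every ladder converges weakly to $0$.
\item\label{l:sub} Given any positive null sequence, every ladder has a subsequence that is a ladder with these tolerances.
\item\label{l:norm} Suppose that $(b_m)$ satisfies \eqref{L1}--\eqref{L3} with tolerances tending to $0$, and that $\|b_m\|\to\rho>0$. Then a tail of $(b_m/\|b_m\|)$ is a ladder.
\end{enumerate}
\end{lemma}
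\begin{proof}
\ref{l:null}: By \eqref{L1}, a weak cluster point $w$ satisfies $|\scal{w_l}{w}|\leq\varepsilon_l$ for all $l$. Hence $\scal{w}{w}=0$.
\ref{l:sub}: Select indices at which the original tolerances are small enough.
\ref{l:norm}: The vectors $b_m/\rho$ satisfy the three inequalities with rescaled tolerances. Replacing them by $b_m/\|b_m\|$ adds to the $l$th tolerance at most a constant multiple of $\sup_{m\geq l}|\|b_m\|-\rho|$.
\end{proof}

\section{The orbit and its block means}\label{s:orbit}

In this section, $T$ is equivariant and nonexpansive, with $\Fix T\neq\varnothing$. The closed convex set $\Fix T$ is $G$-invariant, so its element $q$ of least norm lies in $X^G$. Replacing $T$ by $T(\cdot+q)-q$, we may assume that $T0=0$. Fix $x\in X$, let $p$ be the weak limit in Fact~\ref{f:weak}, and set
\begin{equation}
\boxed{u_n:=x_n-p,\qquad b_{N,n}:=\frac1N\sum_{i=0}^{N-1}u_{n+i},\qquad F:=\{y\in\Fix T\mid\|y\|\leq\|x\|\}.}
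\end{equation}
The norms $\|x_n\|$ decrease to some $\ell\geq0$. The set $F$ is weakly compact and $G$-invariant, and it contains $p$. By Fact~\ref{f:weak},
\begin{equation}\label{e:bnull}
b_{N,n}\weakly0\quad\text{as $N\to\infty$, for each fixed $n$.}
\end{equation}
Let $\mathcal S$ be the closure of $G$ in the weak operator topology. It is compact in that topology, and its members have norm at most $1$.

\subsection{Two uniform estimates}

\begin{lemma}\label{l:dini}
We have $\beta_r:=\sup_{n\geq r}\sup_{y\in F}|\scal{u_n}{y}|\to0$ as $r\to\infty$.
\end{lemma}
\begin{proof}
For $y\in F$, the numbers $h_n(y):=\|x_n\|^2-2\scal{x_n}{y}=\|x_n-y\|^2-\|y\|^2$ decrease. Thus $\scal{x_n}{y}$ converges, necessarily to its Ces\`aro limit $\scal{p}{y}$. The functions $h_n$ and their limit $\ell^2-2\scal{p}{\cdot}$ are weakly continuous on the weakly compact set $F$. By Dini's theorem, the convergence is uniform.
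\end{proof}

\begin{lemma}\label{l:mono}
Set $\gamma_r:=\|x_r\|^2-\ell^2+4\beta_r$, so that $\gamma_r\to0$. For $A\in\mathcal S$, $i,j\geq r$ and $k\geq0$,
\begin{equation}\label{e:mono}
\scal{Au_{i+k}}{u_{j+k}}\geq\scal{Au_i}{u_j}-\gamma_r .
\end{equation}
\end{lemma}
\begin{proof}
By continuity, it suffices to treat $A=g\in G$. We have
$\|gx_{i+k}-x_{j+k}\|=\|T^kgx_i-T^kx_j\|\leq\|gx_i-x_j\|$. Squaring and expanding gives
\[
\scal{gx_{i+k}}{x_{j+k}}\geq\scal{gx_i}{x_j}-(\|x_r\|^2-\ell^2).
\]
Moreover,
\[
\scal{gx_i}{x_j}=\scal{gu_i}{u_j}+\scal{gp}{p}+\scal{u_i}{g^{-1}p}+\scal{gp}{u_j},
\]
and each of the last two terms has modulus at most $\beta_r$ because $g^{\pm1}p\in F$. The same holds with $i+k,j+k$ in place of $i,j$, and \eqref{e:mono} follows.
\end{proof}

Averaging \eqref{e:mono}, we get
\begin{equation}\label{e:bmono}
\scal{Ab_{N,n+k}}{b_{N,n+k}}\geq\scal{Ab_{N,n}}{b_{N,n}}-\gamma_n\qquad(A\in\mathcal S,\ k\geq0).
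\end{equation}
For $A=\Id$, this shows that the bounded sequence $(\|b_{N,n}\|)_n$ converges. Since $b_{2N,n}$ is the midpoint of $b_{N,n}$ and $b_{N,n+N}$, the limits decrease when $N$ is doubled. We may thus define
\begin{equation}
\boxed{\rho_m:=\lim_{n\to\infty}\|b_{2^m,n}\|\quad\text{and}\quad\rho:=\lim_{m\to\infty}\rho_m.}
\end{equation}

\subsection{Strong convergence or a ladder}

\begin{proposition}\label{p:zero}
Suppose that $\rho=0$. Then $y_n\to p$. If in addition $x_{n+1}-x_n\to0$, then $x_n\to p$.
\end{proposition}
\begin{proof}
Fix $N=2^m$. The vectors $y_n-p$ and $\frac1n\sum_{k=0}^{n-1}b_{N,k}$ differ by $O(N/n)$. Hence $\limsup_n\|y_n-p\|\leq\rho_m$. If $x_{n+1}-x_n\to0$, then $u_n-b_{N,n}\to0$, and so $\limsup_n\|u_n\|\leq\rho_m$. Now let $m\to\infty$.
\end{proof}

\begin{proposition}\label{p:pos}
Suppose that $\rho>0$. Then $G$ has a ladder.
\end{proposition}
\begin{proof}
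Choose $n_1<n_2<\cdots$ such that $\big|\|b_{2^m,n}\|^2-\rho_m^2\big|\leq1/m$ whenever $n\geq n_m$. Set $b_m:=b_{2^m,n_m}$, so that $\|b_m\|\to\rho$. By Lemma~\ref{l:ladder}\ref{l:norm}, it is enough to verify the three ladder inequalities for a subsequence of $(b_m)$.

\emph{Step 1: \eqref{L3}.}
For $A\in\mathcal S$, the quadratic form $D_A(v):=\|v\|^2-\scal{Av}{v}$ is nonnegative, hence convex. By \eqref{e:bmono} and the choice of $n_l$,
\[
D_A(b_{2^l,n})\leq D_A(b_l)+\gamma_{n_l}+2/l\qquad(n\geq n_l).
\]
If $m>l$, then $b_m$ is an average of vectors $b_{2^l,n}$ with $n\geq n_l$, so $D_A(b_m)$ obeys the same bound. Therefore
\begin{equation}\label{e:step1}
\scal{Ab_m}{b_m}\geq\scal{Ab_l}{b_l}-\delta_l\qquad(A\in\mathcal S,\ m>l),
\end{equation}
where $\delta_l:=\gamma_{n_l}+2/l+\sup_{m>l}\big|\|b_m\|^2-\|b_l\|^2\big|\to0$.

\emph{Step 2: \eqref{L2}.}
Fix $A\in\mathcal S$ and $r\geq0$, and let $n\geq r$. By \eqref{e:mono}, the number $\scal{Au_{n+i}}{u_{n+j}}+\gamma_r$ is at least $\scal{Au_r}{u_{r+j-i}}$ if $0\leq i\leq j$, and at least $\scal{Au_{r+i-j}}{u_r}$ if $0\leq j<i$. Summing over $i,j<N$ gives
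\[
\scal{Ab_{N,n}}{b_{N,n}}\geq\frac1{N^2}\Big(\sum_{k=1}^{N}k\scal{Au_r}{b_{k,r}}+\sum_{k=1}^{N-1}k\scal{Ab_{k,r+1}}{u_r}\Big)-\gamma_r .
\]
The right side does not depend on $n$, and by \eqref{e:bnull} it tends to $-\gamma_r$ as $N\to\infty$. Since $r$ was arbitrary, $\liminf_m\scal{Ab_m}{b_m}\geq0$ for each $A\in\mathcal S$.

Now let $\varepsilon>0$. By what we have just shown, the relatively open sets
\[
\{A\in\mathcal S\mid\scal{Ab_l}{b_l}>-\varepsilon\},\quad\text{where $\delta_l<\varepsilon$,}
\]
cover $\mathcal S$. Take a finite subcover. If $m$ exceeds all its indices, then \eqref{e:step1} gives $\scal{Ab_m}{b_m}>-2\varepsilon$ for all $A\in\mathcal S$. Thus \eqref{L2} holds with tolerances tending to $0$.

\emph{Step 3: \eqref{L1}.}
Set $a_m:=p+b_m$. Then $\|Ta_m\|\leq\|a_m\|\leq\|x\|$, and $a_m-Ta_m\to0$ by Lemma~\ref{l:afp}. For any sequence $(g_m)$ in $G$, equivariance yields $g_ma_m-Tg_ma_m\to0$. By Fact~\ref{f:tools}\ref{f:demi}, every weak sequential cluster point of $(g_ma_m)$ lies in $F$. Also $g_mp\in F$, and $|\scal{y}{b_l}|\leq\beta_{n_l}$ for all $y\in F$. As $(g_m)$ was arbitrary, we conclude that
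\[
\limsup_{m\to\infty}\ \sup_{g\in G}|\scal{gb_m}{b_l}|\leq2\beta_{n_l}\qquad\text{for each $l$.}
\]
We can therefore select, recursively, an infinite set of indices such that $|\scal{gb_l}{b_m}|\leq2\beta_{n_l}+1/l$ for all $g\in G$ and all selected $l<m$. By Lemma~\ref{l:dini}, this is \eqref{L1}. Steps~1 and~2 remain valid for the subsequence.
\end{proof}

\section{The curve, the mesh, and the mapping}\label{s:curve}

We now reverse direction and assume that $(w_m)_{m\geq1}$ is a ladder. As in \cite{BT1}, we place a mesh with square summable increments on a weakly null curve. Our curve consists of quarter circles, like Hundal's \cite{Hundal}. By Lemma~\ref{l:ladder}\ref{l:sub}, we may prescribe the tolerances:
\begin{equation}
\boxed{Q_m:=2^{m+4},\qquad d_m:=\frac{\pi}{2Q_m},\qquad\varepsilon_m:=Q_m^{-4}.}
\end{equation}

\subsection{The curve}

For $m\geq1$ and $0\leq\theta\leq\pi/2$, set
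\[
c_m(\theta):=\cos\theta\,w_m+\sin\theta\,w_{m+1},\quad\text{so that}\quad
c_m'(\theta)=-\sin\theta\,w_m+\cos\theta\,w_{m+1}.
\]
Then $\|c_m(\theta)\|\leq\sqrt2$ and
\begin{equation}\label{e:tangent}
\scal{c_m'(\theta)}{c_m(\theta)}=\cos(2\theta)\scal{w_m}{w_{m+1}}\leq\varepsilon_m .
\end{equation}

\begin{lemma}\label{l:curve}
Let $g\in G$ and $\theta,\tau\in[0,\pi/2]$. If $n>m$, or if $n=m$ and $\tau\geq\theta$, then
\[
\scal{c_m'(\theta)}{gc_n(\tau)}\geq-4\varepsilon_m .
\]
\end{lemma}
\begin{proof}
Expand the inner product. By \eqref{L1}, applied to $g$ and $g^{-1}$, the terms with two different indices have total modulus at most $(\sin\theta+\cos\theta)(\cos\tau+\sin\tau)\varepsilon_m\leq2\varepsilon_m$. For the other terms, write $\alpha_j:=\scal{gw_j}{w_j}$. If $n=m$, their sum is
\[
\sin(\tau-\theta)\,\alpha_m+\cos\theta\sin\tau\,(\alpha_{m+1}-\alpha_m)\geq-2\varepsilon_m
\]
by \eqref{L2} and \eqref{L3}. If $n=m+1$, the only such term is $\cos\theta\cos\tau\,\alpha_{m+1}\geq-\varepsilon_m$. If $n>m+1$, there is none.
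\end{proof}

\subsection{The mesh}

Let $z_0:=w_1$. Let $z_1,z_2,\dots$ list the points $c_m(jd_m)$, where $m\geq1$ and $1\leq j\leq Q_m$, in the lexicographic order of $(m,j)$. Every $w_m$ occurs among the $z_k$. Define
\begin{equation}
\boxed{C_k:=\cconv\big(\{0\}\cup\{gz_i\mid g\in G,\ i\geq k\}\big)\quad\text{and}\quad P_k:=P_{C_k}.}
\end{equation}
The sets $C_0\supseteq C_1\supseteq\cdots$ are $G$-invariant and lie in the ball of radius $2$ about $0$. In particular, each $P_k$ is equivariant.

\begin{lemma}\label{l:mesh}
We have $\sum_{k\geq1}\|P_kz_{k-1}-z_k\|\leq3/16$.
\end{lemma}
\begin{proof}
Let $z_k=c_m(\theta)$ with $\theta=jd_m$, and set $y:=\cos(d_m)z_k\in C_k$. Then
$z_{k-1}=c_m(\theta-d_m)=y-\sin(d_m)c_m'(\theta)$.
Lemma~\ref{l:curve} gives $\scal{c_m'(\theta)}{c}\geq-4\varepsilon_m$ for all $c\in C_k$. Together with \eqref{e:tangent} and $d_m<1/5$, this yields
\[
\scal{z_{k-1}-y}{c-y}\leq5\varepsilon_m\sin(d_m)\leq\varepsilon_m\qquad(c\in C_k).
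\]
By Lemma~\ref{l:proj}, $\|P_kz_{k-1}-y\|\leq Q_m^{-2}$. Furthermore, $\|y-z_k\|\leq\sqrt2\,d_m^2/2\leq2Q_m^{-2}$. The sum in question is thus at most $\sum_{m\geq1}Q_m\cdot3Q_m^{-2}=3/16$.
\end{proof}

\subsection{The mapping}

We want a single mapping that carries out the projections $P_1,P_2,\dots$ one after another. Set $\lambda_1:=1/2$. Given $\lambda_k$, choose an integer $N_k$ with $(1-\lambda_k)^{N_k}\leq2^{-k-6}$, and set $\lambda_{k+1}:=\min\{\lambda_k/2,\,2^{-k-7}/N_k\}$. Then $\sum_k\lambda_k\leq1$ and $N_k\sum_{j>k}\lambda_j\leq2^{-k-6}$. Define
\begin{equation}\label{e:T}
\boxed{f:=\frac12\sum_{k\geq1}\lambda_k\dist^2(\cdot,C_k)\quad\text{and}\quad
T:=\Id-\nabla f=\Id-\sum_{k\geq1}\lambda_k(\Id-P_k).}
\end{equation}
Both series converge uniformly on bounded sets, because $\|v-P_kv\|\leq\|v\|$.

\begin{lemma}\label{l:follow}
For every $k\geq1$, we have $\|T^{N_k}z_{k-1}-P_kz_{k-1}\|\leq2^{-k-4}$.
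\end{lemma}
\begin{proof}
Write $z:=z_{k-1}$ and $s_i:=P_kz+(1-\lambda_k)^i(z-P_kz)$. Each $s_i$ lies on the segment from $z$ to $P_kz$, which is contained in $C_{k-1}$. So $P_ks_i=P_kz$, and $P_js_i=s_i$ for $j<k$. It follows that
\[
\|Ts_i-s_{i+1}\|=\Big\|\sum_{j>k}\lambda_j(s_i-P_js_i)\Big\|\leq2\sum_{j>k}\lambda_j .
\]
The mapping $T$ is a convex combination of $\Id$ and projections, hence nonexpansive. Therefore $\|T^{N_k}z-s_{N_k}\|\leq2^{-k-5}$. Finally, $\|s_{N_k}-P_kz\|\leq2(1-\lambda_k)^{N_k}\leq2^{-k-5}$.
\end{proof}

\begin{proposition}\label{p:construct}
Suppose that $G$ has a ladder. Then there are a $G$-invariant convex function $f$, with $1$-Lipschitz gradient and minimized at $0$, and a point $x\in X$ with the following properties. The mapping $T=\Id-\nabla f$ is equivariant, and it is the proximal mapping of a $G$-invariant convex function. The sequences $(x_n)$ and $(y_n)$ converge weakly to a point $p\in\Fix T$, and
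\[
\lim_{n\to\infty}\|x_n-p\|=\lim_{n\to\infty}\|y_n-p\|\geq\tfrac14 .
\]
If the ladder also satisfies
\begin{equation}\label{e:extra}
\lim_{m\to\infty}\ \sup_{g\in G}|\scal{gw_l}{w_m}|=0\quad\text{for each $l$,}
\end{equation}
then we can arrange that $\Fix T=\{0\}$.
\end{proposition}
\begin{proof}
Take $f$ and $T$ from \eqref{e:T}, and $x:=z_0$. The stated properties of $f$ and the equivariance of $T$ are clear, and $\Fix T=\operatorname{argmin}f=\bigcap_kC_k$. The monotone mapping $T$ is the gradient of $h:=\frac12\|\cdot\|^2-f$, so $h$ is convex. By Fact~\ref{f:tools}\ref{f:Mor}, $T$ is the proximal mapping of the $G$-invariant function $h^*-\frac12\|\cdot\|^2$.

By nonexpansiveness and Lemmas~\ref{l:mesh} and~\ref{l:follow},
\[
\|T^{N_1+\dots+N_k}z_0-z_k\|\leq\sum_{j=1}^k\|T^{N_j}z_{j-1}-z_j\|\leq\frac1{16}+\frac3{16}=\frac14 .
\]
So the orbit passes within $1/4$ of every $w_m$. Since $\|w_l-w_m\|>1$ for $l\neq m$, it contains infinitely many points at mutual distance greater than $1/2$. By Fact~\ref{f:tools}\ref{f:av}, $x_n\weakly p\in\Fix T$, and hence $y_n\weakly p$. The decreasing sequence $\|x_n-p\|$ must have limit at least $1/4$. By Fact~\ref{f:tools}\ref{f:taub}, $\|y_n-p\|$ has the same limit.

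Property \eqref{e:extra} passes to subsequences. It implies that $\sup_{c\in C_k}|\scal{gw_l}{c}|\to0$ as $k\to\infty$, for all $g$ and $l$. A point of $\bigcap_kC_k$ is then orthogonal to all $gw_l$ and lies in their closed span, so it is $0$.
\end{proof}

\section{Ladders and random walks}\label{s:walk}

In this section, $\Gamma$ is a second countable locally compact group, with identity $e$ and a left Haar measure, and
\begin{equation}\label{e:rep}
\boxed{\text{$(U_s)_{s\in\Gamma}$ is a strongly continuous orthogonal representation on $X$, with image $G$.}}
\end{equation}
The regular representation on $L^2(\Gamma)$ is $(L_s\xi)(t):=\xi(s^{-1}t)$. For a Borel probability measure $\mu$ on $\Gamma$, the random walk operator $U_\mu$ is given by $U_\mu v:=\int U_sv\,d\mu(s)$, and $L_\mu$ is defined likewise. If $\check\mu$ is the image of $\mu$ under inversion, then $U_{\check\mu}=U_\mu^*$.

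The \emph{essential norm} $\|A\|_{\ess}$ is the distance from $A$ to the compact operators. It is submultiplicative, and $\|A^*\|_{\ess}=\|A\|_{\ess}$. For unit vectors $v_n\weakly0$, we have $\limsup_n\|Av_n\|\leq\|A\|_{\ess}$. If $A$ is self-adjoint and positive semidefinite, then Weyl's criterion provides such a sequence with $\scal{Av_n}{v_n}\to\|A\|_{\ess}$.

We call $U$ \emph{mixing} if $s\mapsto\scal{U_sv}{w}$ vanishes at infinity for all $v,w\perp X^G$. This is automatic if $\Gamma$ is compact. By the Howe--Moore theorem \cite{HM}, it is also automatic if $\Gamma$ is a connected simple Lie group with finite centre.

Write $\varphi_v(s):=\scal{U_sv}{v}$. A sequence of unit vectors $v_n\weakly0$ is \emph{acute} if $\varphi_{v_n}$ converges, uniformly on compact sets, to a nonnegative function. We also fix symmetric compact sets $E_1\subseteq E_2\subseteq\cdots$ that contain $e$ and cover $\Gamma$.

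\subsection{From a ladder to a norm inequality}

The next proof adapts a known principle: a vector with nonnegative matrix coefficient forces $\|U_\mu\|\geq\|L_\mu\|$. See \cite{Shalom}, and \cite{Kesten,BergChr} for the underlying argument with return probabilities.

\begin{proposition}\label{p:kesten}
If $G$ has a ladder, then
\begin{equation}\label{e:kesten}
\|U_\mu\|_{\ess}\geq\|L_\mu\|\quad\text{for every Borel probability measure $\mu$ on $\Gamma$.}
\end{equation}
\end{proposition}
\begin{proof}
Fix $l$ with $\varepsilon_l\leq1/4$. The set $V:=\{s\mid\varphi_{w_l}(s)>3/4\}$ is an open neighbourhood of $e$. By \eqref{L2} and \eqref{L3}, $\varphi_{w_m}\geq\frac12\mathbf 1_V-\varepsilon_m$ for $m>l$. Since $w_m\weakly0$, integration gives $\eta(V)\leq2\|U_\eta\|_{\ess}$ for every probability measure $\eta$. Applying this to the convolution powers of $\nu:=\check\mu*\mu$, we obtain
\[
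\nu^{*k}(V)\leq2r^k\quad(k\geq1),\qquad\text{where $r:=\|U_\mu\|_{\ess}^2$.}
\]
Let $W$ be an open neighbourhood of $e$ with $WW^{-1}\subseteq V$. Suppose that $\xi\in L^2(\Gamma)$ vanishes outside a translate $Wt$. Then $\scal{L_s\xi}{\xi}=0$ for $s\notin V$, and hence $\scal{L_\nu^k\xi}{\xi}\leq2r^k\|\xi\|^2$ for all $k$. So $\xi$ lies in the spectral subspace of the positive operator $L_\nu=L_\mu^*L_\mu$ for the interval $[0,r]$. Such functions $\xi$ span a dense subspace of $L^2(\Gamma)$. Thus $\|L_\mu\|^2\leq r$.
\end{proof}

\subsection{From the norm inequality to an acute sequence}

\begin{proposition}\label{p:acute}
If \eqref{e:kesten} holds, then there is an acute sequence.
\end{proposition}
\begin{proof}
The unit ball of $L^\infty(\Gamma)$ is weak$^*$ compact and metrizable. Let $\mathcal Q$ be the set of weak$^*$ limits of sequences $(\varphi_{v_n})$, where the $v_n$ are unit vectors with $v_n\weakly0$. It is nonempty.

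The set $\mathcal Q$ is closed. Indeed, given a convergent sequence in $\mathcal Q$, pick a unit vector $v_k$ such that $\varphi_{v_k}$ is within $1/k$ of its $k$th term and $|\scal{v_j}{v_k}|\leq1/k$ for $j<k$. Then $v_k\weakly0$.

The set $\mathcal Q$ is also convex. Let $(v_n)$ and $(v_n')$ represent two of its elements, and let $0\leq\alpha\leq1$. Weak convergence is uniform on the compact sets $\{U_sv_n\mid s\in E_n\}$. After thinning out $(v_n')$, we thus have $|\scal{U_sv_n}{v_n'}|\leq1/n$ for $s\in E_n$. By dominated convergence, the normalizations of $\sqrt\alpha\,v_n+\sqrt{1-\alpha}\,v_n'$ represent the corresponding convex combination.

Fix a nonnegative unit vector $\xi\in L^2(\Gamma)$ and set $\psi(s):=\scal{L_s\xi}{\xi}$. Then $\psi$ is continuous and nonnegative, and $\psi(e)=1$. We claim that some $\varphi\in\mathcal Q$ satisfies $\varphi\geq\psi$ almost everywhere. Otherwise, an element $\omega$ of $L^1(\Gamma)$ strictly separates $\mathcal Q$ from the weak$^*$ closed convex set $\psi+L^\infty_+(\Gamma)$. Being bounded below on that set, $\omega$ is nonnegative. We may thus take it to be a probability density, with
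\[
\max_{\varphi\in\mathcal Q}\int\varphi\,\omega<\int\psi\,\omega .
\]
Let $\eta$ be the measure with density $\omega$, and set $\mu:=\frac12\delta_e+\frac14(\eta+\check\eta)$. Then $U_\mu$ is self-adjoint and positive semidefinite, and $\scal{U_\mu v}{v}=\frac12+\frac12\int\varphi_v\,\omega$ for unit vectors $v$. Weyl's criterion gives
\[
\|U_\mu\|_{\ess}\leq\frac12+\frac12\max_{\varphi\in\mathcal Q}\int\varphi\,\omega
<\frac12+\frac12\int\psi\,\omega=\scal{L_\mu\xi}{\xi}\leq\|L_\mu\|.
\]
This contradicts \eqref{e:kesten} and proves the claim.

Let $(v_n)$ represent such a $\varphi$. We finish with Raikov's classical argument. Given $\delta>0$, choose a probability density $\chi$ with $\int\psi\chi>1-\delta$, and write $U_\chi$ for its random walk operator. For large $n$, we have $\scal{U_\chi v_n}{v_n}>1-\delta$, so that $\|U_\chi v_n-v_n\|^2<2\delta$ and
\[
\|U_sv_n-v_n\|\leq2\sqrt{2\delta}+\|\chi(s^{-1}\cdot)-\chi\|_{L^1}\qquad(s\in\Gamma).
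\]
Strong continuity takes care of the finitely many remaining $n$. Hence
\begin{equation}\label{e:equi}
\sup_n\|U_sv_n-v_n\|\to0\quad\text{as $s\to e$.}
\end{equation}
So the functions $\varphi_{v_n}$ are equicontinuous, and a subsequence converges uniformly on compact sets. Its limit is continuous and equals $\varphi$ almost everywhere. It is therefore nonnegative.
\end{proof}

\subsection{From an acute sequence to a ladder}

An acute sequence gives control only on compact subsets of $\Gamma$, whereas a ladder requires control on the whole group. We bridge this gap by averaging over long blocks.

\begin{proposition}\label{p:hump}
If $U$ is mixing and there is an acute sequence, then $G$ has a ladder satisfying \eqref{e:extra}.
\end{proposition}
\begin{proof}
If $\dim X^G=\infty$, take an orthonormal sequence in $X^G$. Otherwise, the projections of the acute sequence $(v_n)$ onto $X^G$ tend to $0$, so we may assume that $v_n\perp X^G$. Let $\varphi\geq0$ be the limit of $\varphi_{v_n}$, and set $\eta_n:=2^{-n}/(2n)$.

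Put $K_0:=\varnothing$ and $K_1:=E_1$. We choose a subsequence, again written $(v_n)$, and symmetric compact sets $K_{n+1}\supseteq K_n\cup E_{n+1}$ such that, whenever $\max\{i,j\}=n$,
\begin{subequations}
\begin{align}
|\scal{U_sv_i}{v_j}-\delta_{ij}\varphi(s)|&\leq\eta_n\quad\text{for $s\in K_n$,}\label{e:in}\\
|\scal{U_sv_i}{v_j}|&\leq\eta_n\quad\text{for $s\notin K_{n+1}$.}\label{e:out}
\end{align}
\end{subequations}
Given $K_n$ and $v_1,\dots,v_{n-1}$, every sufficiently late term of the acute sequence satisfies \eqref{e:in}, because the sets $\{U_sv_i\mid s\in K_n\}$ are compact. Mixing then provides $K_{n+1}$. Note that $\sum_{i,j}\eta_{\max\{i,j\}}\leq1$. In particular, \eqref{e:in} with $s=e$ gives
\begin{equation}\label{e:sumJ}
\Big\|\sum_{i\in J}v_i\Big\|^2\leq\#J+1\quad\text{for every finite set $J$.}
\end{equation}

Split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $\#I_m=4^m$, and set $b_m:=2^{-m}\sum_{i\in I_m}v_i$. Fix $s\in\Gamma$, and let $r\geq0$ be such that $s\in K_{r+1}\smallsetminus K_r$. Let $\kappa_m(s)$ be the proportion of indices in $I_m$ that exceed $r$. It is nondecreasing in $m$.

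For $l\leq m$, consider the sum of $\scal{U_sv_i}{v_j}$ over $(i,j)\in I_l\times I_m$. Use \eqref{e:in} when $\max\{i,j\}>r$, and \eqref{e:out} when $\max\{i,j\}<r$. These pairs contribute $\delta_{lm}4^m\kappa_m(s)\varphi(s)$, up to an error of at most $1$. The pairs with $\max\{i,j\}=r$ form part of the column $j=r$ and, only if $l=m$, part of the row $i=r$. In either part, the free index runs through a subset of $I_l$. By \eqref{e:sumJ} and Cauchy--Schwarz, each part contributes at most $\sqrt2\cdot2^l$ in modulus. Altogether,
\begin{equation}\label{e:blocks}
\big|\scal{U_sb_l}{b_m}-\delta_{lm}\kappa_m(s)\varphi(s)\big|\leq2^{-l-m}\big(1+2\sqrt2\cdot2^l\big)\leq2^{2-m}.
\end{equation}
Taking $s=e$, where $r=0$, shows that $\|b_m\|\to1$. Since $\kappa_m(s)\varphi(s)$ is nonnegative and nondecreasing in $m$, \eqref{e:blocks} yields \eqref{L1}--\eqref{L3} with tolerances $2^{3-l}$. It also yields \eqref{e:extra}. Now apply Lemma~\ref{l:ladder}\ref{l:norm}.
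\end{proof}

\section{Main results}\label{s:main}

\subsection{A geometric characterization for arbitrary groups}

The first theorem places no topological or algebraic restriction on $G$.

\begin{theorem}[the groups that force strong convergence]\label{t:main1}
For a group $G$ of surjective linear isometries of $X$, the following are equivalent.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item\label{m1} $G$ is forcing: for every equivariant nonexpansive $T\colon X\to X$ with a fixed point, the Ces\`aro means of every orbit converge strongly.
\item\label{m2} For every equivariant averaged $T\colon X\to X$ with a fixed point, every orbit converges strongly.
\item\label{m3} For every $G$-invariant proper lower semicontinuous convex function with a minimizer, every orbit of its proximal mapping converges strongly.
\item\label{m4} $G$ has no ladder.
\end{enumerate}
\end{theorem}
\begin{proof}
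Suppose that \ref{m4} holds. By Proposition~\ref{p:pos}, we have $\rho=0$ for every orbit considered in Section~\ref{s:orbit}. So Proposition~\ref{p:zero} gives \ref{m1} and, with Fact~\ref{f:tools}\ref{f:av}, also \ref{m2}. The proximal mappings in \ref{m3} are equivariant and firmly nonexpansive, and they have fixed points. Thus \ref{m2} implies \ref{m3}. Finally, if \ref{m4} fails, then \ref{m1} and \ref{m3} both fail by Proposition~\ref{p:construct}.
\end{proof}

\begin{remark}[relation to earlier results]\leavevmode
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item For $G=\{\Id,-\Id\}$, we recover Fact~\ref{f:odd} and the Hilbert space case of the theorem on odd averaged mappings in \cite{BBR}. For $G=\{\Id\}$, we recover the existence of a proximal counterexample, which is due to G\"uler \cite{Guler} for the iterates; see \cite{BT2} for the means.
\item Tracking inner products along diagonals, as in Lemma~\ref{l:mono}, is the classical device behind Fact~\ref{f:odd}; see \cite{BB,Bruck78,Wittmann}. The additional ingredients here are the uniformity over $G$ in Proposition~\ref{p:pos} and the converse.
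\item An equivariant nonexpansive self-mapping $T$ of a nonempty $G$-invariant closed convex set $C$ is covered by applying the theorem to $TP_C$.
\end{enumerate}
\end{remark}

\subsection{A spectral characterization for mixing representations}

\begin{theorem}[the spectral test]\label{t:main2}
Let $\Gamma$ be a second countable locally compact group, and let $U$ and $G$ be as in \eqref{e:rep}. Consider the following statements.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item\label{n1} There is no acute sequence.
\item\label{n2} $\|U_\mu\|_{\ess}<\|L_\mu\|$ for some Borel probability measure $\mu$ on $\Gamma$.
\item\label{n3} $G$ is forcing.
\end{enumerate}
Then {\rm\ref{n1}}$\Rightarrow${\rm\ref{n2}}$\Rightarrow${\rm\ref{n3}}. If $U$ is mixing, then the three statements are equivalent. If $U$ is mixing and they fail, then there are an equivariant proximal mapping $T$ with $\Fix T=\{0\}$ and a point $x$ such that $\lim_n\|x_n\|=\lim_n\|y_n\|>0$.
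\end{theorem}
\begin{proof}
The first implication is Proposition~\ref{p:acute}. The second follows from Proposition~\ref{p:kesten} and Theorem~\ref{t:main1}. If $U$ is mixing and \ref{n1} fails, then Propositions~\ref{p:hump} and~\ref{p:construct} provide the stated $T$ and $x$. In particular, \ref{n3} fails.
\end{proof}

\section{Groups that force strong convergence, and groups that do not}\label{s:ex}

Whenever $\Gamma$ appears below, it is second countable and locally compact, and its representations are as in \eqref{e:rep}.

\subsection{Compact groups}

\begin{corollary}
If $\Gamma$ is compact, e.g., finite, then $G$ is forcing if and only if $\dim X^G<\infty$.
\end{corollary}
\begin{proof}
Let $\mu$ be the Haar probability measure. Then $U_\mu$ is the projection onto $X^G$, and $\|L_\mu\|=1$. If $\dim X^G<\infty$, then $\|U_\mu\|_{\ess}=0$ and Theorem~\ref{t:main2} applies. Otherwise, $X^G$ contains a ladder.
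\end{proof}

\subsection{Spectral gaps and amenability}

Recall that $\Gamma$ is amenable if and only if $\|L_\mu\|=1$ for all Borel probability measures $\mu$; see \cite{BergChr} and \cite[Appendix~G]{BHV}. Abelian groups are amenable. We say that $U$ has a \emph{spectral gap} if $\|U_\mu\|<1$ for some $\mu$.

\begin{corollary}
$\Gamma$ is amenable if and only if every representation of $\Gamma$ with a spectral gap has a forcing image.
\end{corollary}
\begin{proof}
If $\Gamma$ is amenable, apply Theorem~\ref{t:main2}. Otherwise, $\Gamma$ is not compact, and $L$ has a spectral gap. Compactly supported functions show that $L$ is mixing, and that the isometric right translations tend weakly to $0$ at infinity. These translations commute with $L_\mu$, so $\|L_\mu\|_{\ess}=\|L_\mu\|$ for all $\mu$. By Theorem~\ref{t:main2}, the image of $L$ is not forcing.
\end{proof}

\subsection{A single symmetry}

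\begin{corollary}\label{c:single}
Let $G$ be generated by one orthogonal operator $W$. If $\Id-W$ has closed range and finite-dimensional kernel, then $G$ is forcing. The converse holds if $W^nv\weakly0$ for all $v\perp\Fix W$.
\end{corollary}
\begin{proof}
Take $\Gamma=\ZZ$ and $U_n=W^n$. Under the stated condition, $\Id-W$ has a bounded inverse $B$ on $(\Fix W)^\perp$. For the uniform measure $\mu$ on $\{0,\dots,N-1\}$, we get $\|U_\mu\|_{\ess}\leq2\|B\|/N$, which is less than $1=\|L_\mu\|$ for large $N$. If the condition fails, then there are unit vectors $v_n\weakly0$ with $Wv_n-v_n\to0$, and they form an acute sequence. Both assertions now follow from Theorem~\ref{t:main2}.
\end{proof}

\begin{example}[mixing cannot be omitted]
Let $W$ act on the Hilbert sum $\bigoplus_{j\geq1}\RR^2$ by rotating the $j$th plane through the angle $\pi/3^j$. Then $W^{3^k}\to-\Id$ pointwise. So every nonexpansive mapping that commutes with $W$ is odd, and $G$ is forcing. However, the angles tend to $0$, so $\|U_\mu\|_{\ess}=1$ for every probability measure $\mu$ on $\ZZ$.
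\end{example}

\subsection{Translations and motions}

\begin{example}[only the low frequencies matter]
Let $\Sigma=-\Sigma\subseteq\RR^d$ be measurable, with positive measure. Let $X$ consist of the real functions in $L^2(\RR^d)$ whose Fourier transform vanishes outside $\Sigma$. Then the group of translations is forcing on $X$ if and only if some neighbourhood of $0$ meets $\Sigma$ in a null set.
\end{example}
\begin{proof}
The representation is mixing by the Riemann--Lebesgue lemma. If such a neighbourhood exists and $\mu$ is the standard Gaussian measure, then $\|U_\mu\|=\operatorname{ess\,sup}_\Sigma|\widehat\mu|<1=\|L_\mu\|$. Otherwise, let $v_n$ be a unit vector whose Fourier transform is a positive multiple of the indicator function of $\{\zeta\in\Sigma\mid|\zeta|<1/n\}$. Then $v_n\weakly0$ and $\varphi_{v_n}\to1$ uniformly on compact sets. Apply Theorem~\ref{t:main2}.
\end{proof}

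\begin{example}[Euclidean and hyperbolic space]
Let $M$ be Euclidean or real hyperbolic space of dimension $d$. There is a smooth convex function on $L^2(M)$, invariant under all isometries of $M$ and with unique minimizer $0$, for which some gradient descent sequence and its Ces\`aro means converge weakly but not strongly.
\end{example}
\begin{proof}
The isometry group acts properly on $M$, so its representation on $L^2(M)$ is mixing. Fix $o\in M$ and set $f_n:=\exp(-d\,|\dist(o,\cdot)-n|)$. Spheres of radius $r$ have area $O(e^{(d-1)r})$, so $f_n\in L^2(M)$. The norms $\|f_n\|$ are bounded away from $0$, and $f_n\to0$ uniformly on compact sets. Hence $v_n:=f_n/\|f_n\|\weakly0$. The pointwise bound
\[
|U_sv_n-v_n|\leq\big(e^{d\cdot\dist(o,so)}-1\big)v_n
\]
gives \eqref{e:equi}. As $\varphi_{v_n}\geq0$, a subsequence of $(v_n)$ is acute. Now use Propositions~\ref{p:hump} and~\ref{p:construct}.
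\end{proof}

\subsection{Permutations}

The ladder criterion can also be checked directly, without local compactness.

\begin{example}
The group of all coordinate permutations of $\ell^2$ is forcing.
\end{example}
\begin{proof}
The projection $A_k$ onto the first $k$ coordinates is a weak operator limit of permutations, so \eqref{L3} holds with $A_k$ in place of $g$. Given a ladder, fix $l$ with $\varepsilon_l<1/4$, and then $k$ with $\scal{A_kw_l}{w_l}>1/2$. We obtain $\scal{A_kw_m}{w_m}>1/4$ for all $m>l$. This is impossible, since $A_k$ has finite rank and $w_m\weakly0$.
\end{proof}

\subsection{Summary}

For every group $G$ of orthogonal operators, exactly one of two things happens. Either the Ces\`aro means converge strongly for all equivariant nonexpansive mappings with a fixed point, or $G$ has a ladder and strong convergence fails for an equivariant proximal mapping. For a mixing representation of a second countable locally compact group, the first case occurs precisely when $\|U_\mu\|_{\ess}<\|L_\mu\|$ for some probability measure $\mu$.

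\end{document}
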